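# Order-Preserving Volatility Estimation and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

The tilted estimator of a conditional variance function averages squared residuals with non-negative weights. It is therefore order-preserving: enlarging a squared residual never lowers the estimate. This paper determines how much an estimator with this property, linear or not, can gain from dimension reduction. We consider iid data, a fixed number $p$ of covariates with a continuous positive density, variance functions with bounded second derivatives, and uniform error on an interior ball. Lower bounds are proved for Gaussian errors and a known mean. Upper bounds allow sub-Gaussian errors and a sufficiently accurate cross-fitted mean.

In models built from functions of linear indices, the best rate is $(\log n/n)^{2/(d+4)}$, where $d$ is the largest dimension spanned by the indices of *two* members of the model. Thus $k$ unknown indices cost $\min(2k,p)$ dimensions, and an additive model costs all $p$. A max-min of tilted estimators attains this rate. Additivity does not even improve the minimax constant. At the $p$-dimensional rate, and for classes with equicontinuous Hessians, a determinant inequality characterizes the attainable error bounds that depend continuously on the Hessian.

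*Keywords:* Additive model; Conditional variance function; Empirical likelihood; Index model; Minimax estimation; Tilting. (*JEL Classification:* C13; C14.)

## 1 Introduction

A variance estimate should be non-negative, and it is natural to ask also that it not fall when the observed shocks grow. Local linear smoothing of squared residuals (Fan and Yao, 1998) guarantees neither property. Phillips and Xu (2010) obtain non-negativity by tilting the local constant estimator, following Hall and Presnell (1999) and Cai (2001). Their weights are non-negative and depend only on the covariates, so their estimator has the second property too. We call that property *order preservation*. It concerns the data and is distinct from monotonicity of the fitted curve (Hall and Huang, 2001).

With several covariates the tilted estimator converges slowly. Phillips and Xu close by proposing its use within additive volatility models, where one-dimensional rates are available (Stone, 1985; Kim and Linton, 2004). This raises a question: can order preservation survive dimension reduction? Non-negativity alone can always be restored by truncation, and is known to be compatible with minimax rates (Dechevsky and MacGibbon, 2009). Order preservation turns out to have a substantial cost.

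To see why, compare the variance functions $v_0=1+|x|^2$ and $v_1=1+\delta-|x|^2$ near the origin. Both are additive, and they are easy to tell apart. But $v_1$ exceeds $v_0$ only on a set of volume of order $\delta^{p/2}$. An order-preserving estimator must report at least as much under $\max(v_0,v_1)$ as under $v_1$. Yet $\max(v_0,v_1)$ cannot be distinguished from $v_0$ when $n\delta^{2+p/2}$ is small. Likewise, $1+x_1^2$ and $1+\delta-x_2^2$ each have one index, but the set where the second exceeds the first is thin in two directions.

This paper shows that such pairs determine the rate. For iid data, smooth variance functions and Gaussian errors, we find the optimal interior rate of order-preserving estimators in every model built from sums of functions of linear indices. In the additive model the fully nonparametric tilted estimator is already optimal, constant included. In a single-index model with $p\geq3$ covariates and unknown direction, a nonlinear order-preserving estimator attains the two-dimensional rate, and none does better. Estimators with non-negative, covariate-determined weights remain at the $p$-dimensional rate.

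The closest earlier results are of three kinds.

- Second-order limits for positive *linear* methods are classical (Godunov, 1959; Korovkin, 1960), as are optimality properties of the parabolic kernel within kernel and linear smoothers (Epanechnikov, 1969; Fan, 1992).
- Exact uniform-norm constants without an order constraint are due to Korostelev (1993), Donoho (1994) and, for random design, Bertin (2004). Our lower bounds use the mixture argument familiar from uniform-norm testing (Dümbgen and Spokoiny, 2001).
- Combining estimators tailored to pairs of submodels is an idea of Cai and Low (2004), and Juditsky and Nemirovski (2020) use max-min combinations of this kind.

Comparison with touching paraboloids, and estimation by a supremum of lower comparison functions, are borrowed from viscosity theory (Crandall et al., 1992). We know of no earlier result that determines the effective dimension of a structured model under order preservation.

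Section 2 sets out the model, the estimators and the limit theory. Section 3 applies the theory to additive, index and sparse models, and Section 4 concludes. The appendix contains the formal assumptions and all proofs.

## 2 Main Results

### 2.1 The model and the order constraint

Let $(X_t,Y_t)$, $t=1,\dots,n$, be iid with

$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad v=\sigma^2. \tag{1}$$

The covariate has a continuous positive density $f$ on a compact convex set $D\subset\mathbb R^p$. Errors of estimation are measured in the supremum norm $\|\cdot\|_{D_0}$ on a closed ball $D_0$ in the interior of $D$.

The innovation is independent of $X_t$, with mean zero, variance one and $\operatorname{Var}(\varepsilon_t^2)=\xi^2>0$. We say that errors are *sub-Gaussian* if $\mathrm E e^{a\varepsilon_t^2}<\infty$ for some $a>0$. They are of *gamma type* if $\varepsilon_t^2$ has a gamma distribution. Gaussian errors are of gamma type with $\xi^2=2$.

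Until Proposition 1 the mean is known, and estimators are Borel functions of $x$, the covariates and

$$R_t=(Y_t-m(X_t))^2=v(X_t)\varepsilon_t^2.$$

An estimator $\hat v$ is **order-preserving** if $\hat v(x)$ is nondecreasing in each $R_t$ when the other arguments are held fixed. Write $P_v$ for the law of the data. Generating two samples from the same covariates and innovations shows that, for all $x$ and $y$,

$$v\le \tilde v\text{ on }D\quad\Longrightarrow\quad P_v\{\hat v(x)>y\}\le P_{\tilde v}\{\hat v(x)>y\}. \tag{2}$$

The same holds with $\ge y$ in place of $>y$.

A *structure* is a finite list $\mathbf S=(S_1,\dots,S_k)$ of nonzero subspaces of $\mathbb R^p$. Its *span* is $[\mathbf S]=S_1+\dots+S_k$. Let $\Pi_S$ denote orthogonal projection on $S$. A function has structure $\mathbf S$ if

$$v(x)=g_1(\Pi_{S_1}x)+\dots+g_k(\Pi_{S_k}x),\qquad g_j\in C^2.$$

A *model* $\mathcal M$ is any nonempty family of structures. Fix $M>1$ and $L>0$. Let $\mathcal V(\mathcal M)$ consist of the functions with some structure in $\mathcal M$ that satisfy

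$$M^{-1}\le v\le M,\qquad |\nabla v|\le M,\qquad \|\nabla^2v\|\le L\qquad\text{on }D,$$

where $\|\cdot\|$ is the operator norm. The *pair dimension* of the model is

$$d=\max_{\mathbf S,\mathbf S'\in\mathcal M}\dim\big([\mathbf S]+[\mathbf S']\big). \tag{3}$$

### 2.2 The conditional variance estimators

Let $\omega_q$ be the volume of the unit ball in $\mathbb R^q$, and let $K_q(u)=(q+2)(1-|u|^2)_+/(2\omega_q)$. Fix $r>0$ such that every point within $2r$ of $D_0$ lies in $D$. For a $q\times p$ matrix $\Lambda$ and a bandwidth $h$, put

$$U_t=\Lambda(X_t-x)/h,\qquad K_t=K_q(U_t)\,1\{|X_t-x|\le r\}.$$

Let $(\pi_t)$ maximize $\sum_t\log\pi_t$ subject to $\pi_t>0$, $\sum_t\pi_t=1$ and $\sum_t\pi_tK_tU_t=0$. The tilted estimator is

$$\sum_{t=1}^n w_t(x)R_t,\qquad w_t(x)=\frac{\pi_tK_t}{\sum_i\pi_iK_i}. \tag{4}$$

If the problem is infeasible or all $K_t$ vanish, set $w_t=1/n$.

We write $\hat v_W$ for (4) when the rows of $\Lambda$ are an orthonormal basis of a subspace $W$. We write $\hat v_G$ when $\Lambda=G^{-1/2}$ for a positive definite $p\times p$ matrix $G$. For small $h$, the latter is the multivariate estimator of Phillips and Xu with an ellipsoidal kernel in place of their product kernel.

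For uniform statements, every estimator that we construct is computed on a $1/n$-net $D_n$ of $D_0$, of cardinality $O(n^p)$. Its value at any other point is its value at the nearest net point.

Let $\mathcal S_n$ be a $1/n$-net of the set of spans of $\mathcal M$ in the distance $\|\Pi_S-\Pi_{S'}\|$. It can be chosen with cardinality polynomial in $n$. Define the *max-min tilted estimator*

$$\hat v^*(x)=\max_{S\in\mathcal S_n}\ \min_{S'\in\mathcal S_n}\ \hat v_{S+S'}(x). \tag{5}$$

It is order-preserving and lies between the smallest and largest $R_t$. It never selects an index. Instead, every row and every column of the array in (5) contains an accurate entry.

### 2.3 Limit theory

**Theorem 1.** *Consider the iid model of Section 2.1, and let $\mathcal M$ have pair dimension $d$. Put $r_n=(\log n/n)^{2/(d+4)}$.*

*(i) For sub-Gaussian errors and $h=r_n^{1/2}$, there is a constant $C$ such that*

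$$\sup_{v\in\mathcal V(\mathcal M)}P_v\{\|\hat v^*-v\|_{D_0}>Cr_n\}\to0.$$

*(ii) For errors of gamma type, there is $c>0$ such that every order-preserving estimator satisfies*

$$\liminf_{n\to\infty}\ \sup_{v\in\mathcal V(\mathcal M)}P_v\{\|\hat v-v\|_{D_0}\ge cr_n\}\ge\tfrac12.$$

*This remains true if the supremum is restricted to polynomials of degree at most two.*

*(iii) At a fixed point of $D_0$, (ii) holds for the pointwise error, with $n^{-2/(d+4)}$ in place of $r_n$ and $1/4$ in place of $1/2$. If $\mathcal M$ is finite and errors are sub-Gaussian, (5) attains that rate in probability, uniformly in $v$, with $h=n^{-1/(d+4)}$.*

**Remark 1.** Further smoothness cannot help. The lower bound already holds in a parametric quadratic model, where least squares converges at rate $n^{-1/2}$. The proof uses order preservation only through (2), so it covers every estimator whose distribution increases with the variance function.

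When $d=p$, the attainable accuracy can be described exactly. Let $h=(\log n/n)^{1/(p+4)}$ and define

$$s_v(x)=\frac{\xi v(x)}{f(x)^{1/2}},\qquad \rho_n(x;v)=h^2s_v(x)^{4/(p+4)},\qquad \kappa_p=\frac12\left(\frac{4p(p+2)}{\omega_p}\right)^{2/(p+4)}.$$

Let $\mathcal A$ be a compact set of symmetric matrices. Call a class $\mathcal V\subset C^2(D)$ *regular* if:

- its members are uniformly bounded above and away from zero, with uniformly bounded gradients;
- their Hessians are equicontinuous and take values in $\mathcal A$.

A *profile* is a pair $(\bar e,\underline e)$ of continuous real functions on $\mathcal A$. An estimator *attains* it on $\mathcal V$ if, for every $\epsilon>0$,

$$\inf_{v\in\mathcal V}P_v\left\{-\underline e(\nabla^2v(x))-\epsilon\le\frac{\hat v(x)-v(x)}{\rho_n(x;v)}\le\bar e(\nabla^2v(x))+\epsilon\ \text{ for all }x\in D_0\right\}\to1.$$

**Theorem 2.** *In the iid model of Section 2.1, consider the condition*

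$$\bar e(A)+\underline e(B)\ \ge\ \kappa_p\det(A-B)^{1/(p+4)}\quad\text{for all }A,B\in\mathcal A\text{ with }A-B\succeq0. \tag{6}$$

*(i) If errors are sub-Gaussian and (6) holds, then on each regular class the profile is attained by a strictly positive order-preserving estimator. The estimator may depend on the class, the profile, $f$ and $\xi$.*

*(ii) If errors are of gamma type and (6) fails, there is a regular class of quadratic polynomials on which no order-preserving estimator attains the profile.*

**Remark 2.** Take $\bar e=\underline e=0$, with errors of gamma type. The $p$-dimensional rate can be beaten on every regular class if and only if no two members of $\mathcal A$ differ by a positive definite matrix. This holds for matrices of trace zero, and for matrices of rank less than $p/2$. It fails for the diagonal matrices of norm at most $L$.

**Remark 3.** On $\mathcal A=\{\|A\|\le L\}$, the smallest constant profile with $\bar e=\underline e$ is $\frac12\kappa_p(2L)^{p/(p+4)}$. The adaptive profile $\bar e(A)=\underline e(A)=c\|A\|^{p/(p+4)}$ satisfies (6) if and only if $c\ge\kappa_p$. Necessity follows from $A=LI$ and $B=0$, and sufficiency from subadditivity of $y\mapsto y^{p/(p+4)}$. Adapting to the local curvature therefore raises the worst-case error by exactly the factor $2^{4/(p+4)}$.

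The upper bounds extend to an unknown mean. Split the sample in half, and compute the residuals in each half from an estimate $\hat m$ fitted on the other half.

**Proposition 1.** *Suppose that errors are sub-Gaussian. Suppose also that both mean estimates have uniform error $o_p(h)$ within distance $r$ of $D_0$, uniformly over the class considered, where $h$ is as in the result concerned. Then Theorem 1(i), Theorem 2(i) and the upper bound in Corollary 1 below hold with squared residuals in place of $R_t$.*

**Remark 4.** The condition on $\hat m$ involves only the square root of the target rate. The lower bounds concern the second-stage smoother, applied to the true $R_t$. They carry over to any residual-based estimator that agrees with its known-mean version up to uniformly negligible terms.

## 3 Applications

### 3.1 Additive volatility

The additive model has one structure, the list of coordinate axes. The unrestricted model has the single structure $(\mathbb R^p)$. Both have $d=p$.

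With $h=(\log n/n)^{1/(p+4)}$, define the *minimax constant* of a class as the infimum of those $y$ for which some order-preserving estimator satisfies $\inf_vP_v\{\|\hat v-v\|_{D_0}\le yh^2\}\to1$.

**Corollary 1.** *In the iid model of Section 2.1 with errors of gamma type, the additive and unrestricted classes $\mathcal V(\mathcal M)$ have the same minimax constant,*

$$C^*=\frac{\kappa_p}{2}\,(2L)^{p/(p+4)}\left(\frac{\xi^2M^2}{\min_{D_0}f}\right)^{2/(p+4)}.$$

*The tilted estimator $\hat v_G$ with $G=(2C^*/L)I$ attains it on both classes. This upper bound needs only sub-Gaussian errors.*

To first order, knowledge of additivity has no minimax value for an order-preserving estimator. This does not prevent backfitting with tilted smoothers from reaching the one-dimensional rate. It shows that for $p\ge2$ any procedure reaching that rate uniformly must violate (2), even if each of its univariate smoothers has non-negative weights.

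### 3.2 Index and sparse volatility models

The nonlinearity in (5) is needed. Let $\bar d$ be the dimension of the sum of all the spans in $\mathcal M$.

**Corollary 2.** *In the iid model of Section 2.1 with errors of gamma type, there is $c>0$ with the following property. Every estimator $\sum_tw_t(x)R_t$ whose weights are non-negative and depend only on $x$ and the covariates satisfies*

$$\liminf_{n\to\infty}\ \sup_{v\in\mathcal V(\mathcal M)}P_v\big\{\|\hat v-v\|_{D_0}\ge c(\log n/n)^{2/(\bar d+4)}\big\}\ge\frac1{2p}.$$

*The tilted estimator along the sum of all the spans attains this rate.*

Table 1 collects the consequences.

**Table 1:** Dimensions governing the optimal uniform rate.

| Model | Dimension of each component | Order-preserving ($d$) | Non-negative linear ($\bar d$) |
|---|---|---|---|
| $k$ known indices | $k$ | $k$ | $k$ |
| Additive | $1$ | $p$ | $p$ |
| One unknown index | $1$ | $\min(2,p)$ | $p$ |
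| $k$ unknown indices | $k$ | $\min(2k,p)$ | $p$ |
| $k$ unknown relevant covariates | $k$ | $\min(2k,p)$ | $p$ |
| Additive in $k$ unknown covariates | $1$ | $\min(2k,p)$ | $p$ |

Without the order constraint, an unknown single index does not change the one-dimensional rate in regression (Gaïffas and Lecué, 2007). The doubling here has the same source as the additive result. The difference of two single-index functions is additive in two indices, and an order-preserving estimator cannot use additivity.

## 4 Concluding Remarks

For the models studied here, the accuracy of an order-preserving volatility estimator is governed by the pair dimension (3). Tilted estimators suffice to attain the optimal rate, provided they are combined through maxima and minima.

The results are for iid data and interior points. When the covariates are lagged responses, changing a shock also changes later covariates, so the coupling behind (2) is unavailable. We make no claim for that case. We have also not determined exact constants when $d<p$, or sought an efficient algorithm for (5) over a continuum of directions.

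## Appendix

**Assumptions**

*(i) The pairs $(X_t,\varepsilon_t)$ are iid, $p$ is fixed, and $X_t$ has a continuous positive density on the compact convex set $D$. The closed ball $D_0$ has positive radius and lies in the interior of $D$.*

*(ii) $\varepsilon_t$ is independent of $X_t$ and sub-Gaussian, with $\mathrm E\varepsilon_t=0$, $\mathrm E\varepsilon_t^2=1$ and $\operatorname{Var}(\varepsilon_t^2)=\xi^2>0$.*

*(iii) For lower bounds only, $\varepsilon_t^2$ is gamma with shape and rate $\xi^{-2}$.*

Constants $c,C$ may change from line to line. Integration in polar coordinates gives

$$\int K_q=1,\qquad\int uu'K_q=\frac{I}{q+4},\qquad\int K_q^2=\frac{2(q+2)}{(q+4)\omega_q},\qquad\int(1-|u|^2)_+^2=\frac{8\omega_q}{(q+2)(q+4)}.$$

Under (ii), Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, for fixed numbers $a_t$ and $y>0$,

$$P\Big\{\Big|\sum_ta_t(\varepsilon_t^2-1)\Big|>\xi\Big(2y\sum_ta_t^2\Big)^{1/2}+Cy\max_t|a_t|\Big\}\le2e^{-y}. \tag{7}$$

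Let $f_{x,\Lambda}$ be the density of $\Lambda(X_t-x)$ on the event $\{|X_t-x|\le r\}$, and put $N=nh^qf_{x,\Lambda}(0)$.

**Lemma 1.** *Let $h\to0$ and $nh^d/\log n\to\infty$. Consider polynomially many pairs $(x,\Lambda)$ with $x\in D_0$ and $q\le d$. Suppose each $\Lambda$ has orthonormal rows or belongs to a fixed finite set of invertible matrices. Then $N\asymp nh^q$. On an event that depends only on the covariates and has probability tending to one, at most $CN$ weights are nonzero and*

$$w_t=(1+o(1))\frac{K_t}N,\quad\sum_tw_tU_t=0,\quad\sum_tw_tU_tU_t'=\frac I{q+4}+o(1),\quad\sum_tw_t^2=\frac{\int K_q^2+o(1)}N.$$

*The remainders are uniform in $t$ and $(x,\Lambda)$.*

**Proof.** If the rows of $\Lambda$ are an orthonormal basis of $W$, then

$$f_{x,\Lambda}(z)=\int_{y\in W^\perp,\ |y|^2\le r^2-|z|^2}f(x+\Lambda'z+y)\,dy.$$

If $\Lambda$ is invertible, then $f_{x,\Lambda}(z)=f(x+\Lambda^{-1}z)/|\det\Lambda|$ for small $z$. In both cases $f_{x,\Lambda}(0)$ lies between positive constants, and $f_{x,\Lambda}(z)\to f_{x,\Lambda}(0)$ uniformly as $z\to0$.

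Let $\zeta$ be bounded and supported in the unit ball. Bernstein's inequality and a union bound give

$$N^{-1}\sum_t\zeta(U_t)1\{|X_t-x|\le r\}=\int\zeta+o(1)$$

for all pairs, with probability tending to one. Apply this to the indicator of the ball and to the entries of $K_q$, $K_q^2$, $uK_q$, $uu'K_q$ and $uu'K_q^2$.

Put $g_t=K_tU_t$. The $g_t$ are bounded, $\bar g=N^{-1}\sum g_t=o(1)$, and $N^{-1}\sum g_tg_t'$ is uniformly positive definite. Since $\log(1+y)\le y-y^2/4$ for $|y|\le1/2$, on a fixed neighborhood of zero

$$N^{-1}\sum_t\log(1+\lambda'g_t)\le|\lambda||\bar g|-c|\lambda|^2.$$

The concave function on the left vanishes at zero, so it has a stationary point with $|\lambda|\le|\bar g|/c=o(1)$. The numbers $\pi_t=\{n(1+\lambda'g_t)\}^{-1}$ satisfy the constraints and first-order conditions of the empirical likelihood problem, and hence solve it (cf. Owen, 2001). Substitution in (4) proves the claims. ∎

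**Lemma 2.** *Assume (i)–(iii). Let $v=v_n$ lie between two positive constants. Let $b_1,\dots,b_J$ be functions with disjoint supports that tend to zero uniformly, where $J=J_n\to\infty$. If*

$$\limsup_n\ \max_j\ \frac{n}{\xi^2\log J}\int(b_j/v)^2f<2,$$

*then the total variation distance between $J^{-1}\sum_jP_{v+b_j}$ and $P_v$ tends to zero.*

**Proof.** Let $Z_j=dP_{v+b_j}/dP_v$ and $\varrho=b_j/v$. For fixed $0<\gamma\le1$, the gamma moment generating function gives

$$\mathrm E_vZ_j^{1+\gamma}=\left[\int\{(1+\varrho)^{\gamma}(1-\gamma\varrho)\}^{-1/\xi^2}f\right]^n\le\exp\left\{(1+o(1))\frac{\gamma(1+\gamma)n}{2\xi^2}\int\varrho^2f\right\}. \tag{8}$$

For some $\theta<1$ not depending on $\gamma$, this is eventually at most $J^{\gamma(1+\gamma)\theta}$. Choose $\gamma$ with $(1+\gamma)\theta<1$.

Given the covariates, the $Z_j$ are independent with mean one. The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum V_j|^{1+\gamma}\le2\sum\mathrm E|V_j|^{1+\gamma}$ for independent centered $V_j$. Hence

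$$\mathrm E_v\Big|J^{-1}\sum_j(Z_j-1)\Big|^{1+\gamma}\le2J^{-\gamma}\big(1+J^{\gamma(1+\gamma)\theta}\big)\to0.\qquad∎$$

**Proof of Theorem 1.** (i). Work on the event of Lemma 1 for all $x\in D_n$ and all $W=S+S'$ with $S,S'\in\mathcal S_n$. Every such $W$ has dimension at most $d$. Let $S_*$ be the span of the true structure, and choose $S_0\in\mathcal S_n$ within $1/n$ of it.

Suppose $W\supset S_0$ and $w_t>0$. Write $X_t-x=y_t+z_t$ with $y_t\in W$ and $z_t\perp W$. Then $|y_t|\le h$ and $|\Pi_{S_*}z_t|\le r/n$. Since $v$ is constant along $S_*^\perp$,

$$v(X_t)=v(x+y_t+\Pi_{S_*}z_t)=v(x)+\nabla v(x)'y_t+O(h^2+n^{-1}).$$

The tilt gives $\sum w_ty_t=0$, so $\sum w_tv(X_t)=v(x)+O(h^2)$.

Apply (7) conditionally on the covariates, with $a_t=w_tv(X_t)$ and $y=C\log n$. A union bound shows that, with probability tending to one, the stochastic terms are all at most $C\{\log n/(nh^d)\}^{1/2}=Ch^2$. Thus $|\hat v_W(x)-v(x)|\le Ch^2$ for all these $x$ and all these $W\supset S_0$. Now

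$$\min_{S'}\hat v_{S_0+S'}(x)\le\hat v^*(x)\le\max_S\hat v_{S+S_0}(x),$$

and both extremes are within $Ch^2$ of $v(x)$. Passing from $D_n$ to $D_0$ costs at most $M/n$.

(ii). Translate the center of $D_0$ to the origin. For a small constant $a>0$, put $Q_{\mathbf S}(x)=a\sum_j|\Pi_{S_j}x|^2$. Let $\mathbf S,\mathbf S'$ attain (3). There are two cases.

- If $[\mathbf S']\subset[\mathbf S]$, replace $\mathbf S'$ by $\mathbf S$, and take a unit vector $\nu\in[\mathbf S]$.
- Otherwise, take a unit vector $\nu$ orthogonal to $[\mathbf S]$ but not to $[\mathbf S']$.

In either case $Q=Q_{\mathbf S}+Q_{\mathbf S'}$ is positive semidefinite of rank $d$, and $Q(\nu)>0$. For $z\in\mathbb R\nu\cap D_0$, define

$$v_0=1+Q_{\mathbf S},\qquad v^z(x)=v_0(x)+\delta-Q(x-z).$$

In the first case $v^z$ has structure $\mathbf S$. In the second, $Q_{\mathbf S}(x-z)=Q_{\mathbf S}(x)$, so $v^z=1+\delta-Q_{\mathbf S'}(\cdot-z)$ has structure $\mathbf S'$. For small $a$ and $\delta$, all these functions belong to $\mathcal V(\mathcal M)$.

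Put $b_z=(\delta-Q(\cdot-z))_+$. Then $v^z\le v_0+b_z$. Because $D$ is bounded and $Q$ has rank $d$,

$$\int b_z^2f\le C\delta^{2+d/2}.$$

Choose $J\asymp\delta^{-1/2}$ points $z_j$ on the segment with $Q(z_i-z_j)>4\delta$ for $i\ne j$. Since $Q^{1/2}$ is a seminorm, the $b_{z_j}$ have disjoint supports. Take $\delta=2cr_n$. Then $n\delta^{2+d/2}=(2c)^{(d+4)/2}\log n$ and $\log J\sim(\log n)/(d+4)$, so Lemma 2 applies when $c$ is small.

Let $E_j=\{\hat v(z_j)>v_0(z_j)+\delta/2\}$. By (2) and Lemma 2,

$$J^{-1}\sum_jP_{v^{z_j}}(E_j)\le J^{-1}\sum_jP_{v_0+b_{z_j}}(E_j)\le P_{v_0}\Big(\bigcup_jE_j\Big)+o(1).$$

Under $v_0$, the event $\bigcup E_j$ forces an error exceeding $\delta/2$. Under $v^{z_j}$, the complement of $E_j$ forces an error of at least $\delta/2$. The largest of these error probabilities is therefore at least $1/2-o(1)$.

(iii). Translate the given point to the origin. Use only $z=0$, with $\delta=2cn^{-2/(d+4)}$. By (8) with $\gamma=1$, the chi-square divergence of $P_{v_0+b_0}$ from $P_{v_0}$ is at most one when $c$ is small. Their total variation distance is then at most $1/2$, and the last step of (ii) gives the bound $1/4$.

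For finite $\mathcal M$, repeat (i) at the given point, using all the spans. Replace (7) by Chebyshev's inequality for each of the finitely many subspaces. ∎

For Theorem 2 and Corollary 1, set $h=(\log n/n)^{1/(p+4)}$ and

$$\Phi(H)=\kappa_p\det(H)^{1/(p+4)},\qquad\beta=\Big\{\frac{p(p+2)}{\omega_p}\Big\}^{1/2},\qquad\tau(G)=\frac{2\beta}{p+4}\det(G)^{-1/4}.$$

For $s>0$ and symmetric $H$,

$$\inf_{G\succ0}\left\{\frac{\operatorname{tr}(GH)}{2(p+4)}+2s\tau(G)\right\}=\begin{cases}s^{4/(p+4)}\Phi(H),&H\succeq0,\\-\infty,&\text{otherwise.}\end{cases} \tag{9}$$

If $H\succ0$, the arithmetic-geometric mean inequality reduces the problem to $G=gH^{-1}$. The minimizer is $g=(2s\beta)^{4/(p+4)}\det(H)^{1/(p+4)}$, and the minimum is $g/2$. In the other cases, take $G=\epsilon I+T\nu\nu'$, where $\nu$ is an eigenvector for the smallest eigenvalue of $H$. Let $T\to\infty$ and then $\epsilon\to0$.

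**Lemma 3.** *Assume (i) and (ii), and fix $G\succ0$ and $\epsilon>0$. Uniformly over variance functions with $v$ and $|\nabla v|$ bounded by a fixed constant, with probability tending to one the weights of $\hat v_G$ satisfy*

$$\Big|\sum_tw_t(x)v(X_t)(\varepsilon_t^2-1)\Big|\le h^2\{s_v(x)\tau(G)+\epsilon\}\qquad\text{for all }x\in D_n.$$

**Proof.** Condition on covariates in the event of Lemma 1. Here $N=nh^pf(x)\det(G)^{1/2}$. Choose a subnet $D_n'\subset D_n$ of mesh $h/\log n$ and cardinality $O((\log n/h)^p)$.

At points of $D_n'$, apply (7) with

$$y=\log|D_n'|+\log\log n\le(1+o(1))\frac{p}{p+4}\log n.$$

We have $\sum w_t^2v(X_t)^2=\{v(x)^2\int K_p^2+o(1)\}/N$ and $\log n/(nh^p)=h^4$. The threshold in (7) is thus at most $h^2\{s_v(x)\tau(G)+o(1)\}$. The total failure probability is at most $2/\log n$.

For $x\in D_n$, let $x'$ be the nearest point of $D_n'$. Lemma 1, the Lipschitz continuity of $K_p$ and the continuity of $f$ give $\max_t|w_t(x)-w_t(x')|=o(1/(nh^p))$. Only $O(nh^p)$ of these differences are nonzero. Apply (7) to the differences with $y=C\log n$. The sums at $x$ and $x'$ then differ by $o(h^2)$ for all $x\in D_n$, with probability tending to one. Finally, $s_v(x')-s_v(x)\to0$ uniformly. ∎

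The sharp lower bound needs more than the argument of Theorem 1(ii). Each of two touching functions is moved halfway toward the other, and the comparison is averaged over affine perturbations.

**Lemma 4.** *Assume (i)–(iii), and let $x_0$ be interior to $D_0$. Let $\phi,\psi$ be continuous and positive on $D$. Suppose that $\phi-\psi>0$ off $x_0$, and that near $x_0$*

$$\phi(x)-\psi(x)=(x-x_0)'H(x-x_0)/2,\qquad H\succ0.$$

*Put $s_0=s_\phi(x_0)$ and $\eta_n=1/\log n$. Let $B_n$ be the ball of radius $\eta_n^2$ about $x_0$. Let $\mathcal L_n$ be the set of affine functions $a(x)=a_0+a_1'(x-x_0)$ with all coefficients in $[-\eta_n,\eta_n]$. If $y_1+y_2<s_0^{4/(p+4)}\Phi(H)$, every order-preserving estimator satisfies*

$$\sup_{a\in\mathcal L_n}P_{\phi+a}\Big\{\sup_{B_n}(\hat v-\phi-a)>y_1h^2\Big\}+\sup_{a\in\mathcal L_n}P_{\psi+a}\Big\{\inf_{B_n}(\hat v-\psi-a)<-y_2h^2\Big\}\ge1-o(1).$$

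**Proof.** Choose $y>0$ with $y_1+y_2<y<s_0^{4/(p+4)}\Phi(H)$, and put $\delta=yh^2$. Choose $J\asymp(\eta_n^2/h)^p$ points $z_j\in B_n$ so that the functions

$$b_j(x)=\{\delta-(x-z_j)'H(x-z_j)/2\}_+$$

have disjoint supports. Then $\log J\sim p(\log n)/(p+4)$.

Let $\ell_j$ be $\delta$ plus the tangent plane of $\phi-\psi$ at $z_j$. Its coefficients are $O(\eta_n^2)$. On a fixed neighborhood of $x_0$,

$$\psi+\ell_j-\phi=\delta-(x-z_j)'H(x-z_j)/2.$$

Outside that neighborhood, $\phi-\psi$ is bounded away from zero, so the left side is eventually negative. Hence $(\psi+\ell_j-\phi)_+=b_j$, and for every $a$,

$$\psi+a+\ell_j-b_j/2\ \le\ \phi+a+b_j/2\qquad\text{on }D. \tag{10}$$

Define

$$F_j(a)=\{\hat v(z_j)>(\phi+a)(z_j)+y_1h^2\},\qquad F_j^*(a)=\{\hat v(z_j)<(\psi+a)(z_j)-y_2h^2\},$$

$$\alpha_j(a)=P_{\phi+a+b_j/2}(F_j(a)),\qquad\alpha_j^*(a)=P_{\psi+a-b_j/2}(F_j^*(a)).$$

Since $(\psi+\ell_j)(z_j)=\phi(z_j)+\delta$ and $y>y_1+y_2$, the complement of $F_j(a)$ is contained in $F_j^*(a+\ell_j)$. By (2) and (10),

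$$\alpha_j(a)+\alpha_j^*(a+\ell_j)\ge1.$$

Average over $a$ uniformly on the coefficient cube $\mathcal L_n$. Translation by $\ell_j$ changes a fraction $O(\eta_n)$ of the cube. Averaging also over $j$, we obtain

$$\operatorname*{avg}_{a\in\mathcal L_n}\ J^{-1}\sum_j\{\alpha_j(a)+\alpha_j^*(a)\}\ge1-O(\eta_n). \tag{11}$$

For $v=\phi+a$ or $v=\psi+a$, uniformly in $a\in\mathcal L_n$ and $j$,

$$\frac n{\xi^2\log J}\int\Big(\frac{b_j}{2v}\Big)^2f\ \to\ \frac{2^{(p+2)/2}\,\omega_p\,y^{(p+4)/2}}{p(p+2)\,s_0^2\det(H)^{1/2}}=2\left\{\frac{y}{s_0^{4/(p+4)}\Phi(H)}\right\}^{(p+4)/2}<2.$$

Lemma 2 applies along every sequence of choices of $a$, and hence uniformly in $a$. It gives

$$J^{-1}\sum_j\alpha_j(a)\le P_{\phi+a}\Big(\bigcup_jF_j(a)\Big)+o(1),\qquad J^{-1}\sum_j\alpha_j^*(a)\le P_{\psi+a}\Big(\bigcup_jF_j^*(a)\Big)+o(1).$$

Substitution in (11) completes the proof. ∎

**Proof of Theorem 2.** (i). Let the members of the class take values in $\Theta=[v_-,v_+]$, where $v_->0$. Then $s_v(x)$ ranges over a compact interval of positive numbers. Fix $\epsilon>0$.

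By (6) and (9), for each $s$ in this interval and each $A,B\in\mathcal A$, some $G\succ0$ satisfies

$$\frac{\operatorname{tr}(G(A-B))}{2(p+4)}+2s\tau(G)<s^{4/(p+4)}\{\bar e(A)+\underline e(B)\}+\epsilon. \tag{12}$$

This condition is open in $(s,A,B)$. By compactness, $G$ can always be chosen from a fixed finite set $\mathcal G$.

At $x\in D_n$, write $s(\theta)=\xi\theta/f(x)^{1/2}$. Call $(\theta,B)\in\Theta\times\mathcal A$ *accepted* if

$$\theta+h^2\left\{\frac{\operatorname{tr}(GB)}{2(p+4)}-s(\theta)\tau(G)-\epsilon\right\}\le\hat v_G(x)\qquad\text{for all }G\in\mathcal G.$$

With $\sup\emptyset=-\infty$, define

$$\hat v(x)=\max\left\{\frac{v_-}2,\ \sup_{(\theta,B)\text{ accepted}}\big[\theta-h^2s(\theta)^{4/(p+4)}\underline e(B)\big]\right\}.$$

Increasing any $R_t$ can only enlarge the accepted set, so $\hat v$ is order-preserving. It is strictly positive, and it is Borel because it is upper semicontinuous in $(\hat v_G(x))_{G\in\mathcal G}$.

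Write $A=\nabla^2v(x)$ and $s=s_v(x)$. Taylor's theorem, equicontinuity, and Lemmas 1 and 3 show that, with probability tending to one uniformly in $v$,

$$\left|\hat v_G(x)-v(x)-\frac{h^2\operatorname{tr}(GA)}{2(p+4)}\right|\le h^2\{s\tau(G)+\epsilon\}\qquad(x\in D_n,\ G\in\mathcal G). \tag{13}$$

On this event $(v(x),A)$ is accepted. Therefore $\hat v(x)\ge v(x)-\rho_n(x;v)\underline e(A)$.

For the other direction, let $(\theta,B)$ be accepted. By (13), for every $G\in\mathcal G$,

$$\theta-v(x)\le h^2\left\{\frac{\operatorname{tr}(G(A-B))}{2(p+4)}+(s+s(\theta))\tau(G)+2\epsilon\right\}.$$

In particular $\theta\le v(x)+O(h^2)$. If $\theta\ge v(x)-h$, then $s(\theta)=s+O(h)$. Choosing $G$ as in (12) gives, for large $n$,

$$\theta-h^2s(\theta)^{4/(p+4)}\underline e(B)\le v(x)+\rho_n(x;v)\bar e(A)+4\epsilon h^2.$$

The same bound holds for large $n$ if $\theta<v(x)-h$, since $h^2=o(h)$. The floor $v_-/2$ also lies below the right side.

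Since $s$ is bounded away from zero, the profile holds within $C\epsilon$ on $D_n$. Uniform continuity extends this to $D_0$. For each integer $i$, choose increasing $n_i$ beyond which the estimator with $\epsilon=1/i$ fails with probability at most $1/i$. Using that estimator for $n_i\le n<n_{i+1}$ proves (i).

(ii). Let $A,B$ violate (6), and let $x_0$ be the center of $D_0$. Take

$$\phi=c_0+(x-x_0)'A(x-x_0)/2,\qquad\psi=c_0+(x-x_0)'B(x-x_0)/2,$$

with $c_0$ large enough that both are positive on $D$. Their perturbations by sufficiently small affine functions form a regular class. Suppose an order-preserving estimator attains the profile on it.

If $A-B\succ0$, set $y_1=s_0^{4/(p+4)}\{\bar e(A)+2\epsilon\}$ and $y_2=s_0^{4/(p+4)}\{\underline e(B)+2\epsilon\}$. For small $\epsilon$, Lemma 4 applies with $H=A-B$. But $s_v(x)\to s_0$ uniformly over its functions and points, so attainment makes both of its probabilities tend to zero. This is a contradiction.

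If $A-B$ is singular, then $\bar e(A)+\underline e(B)<0$. Also $\psi\le\phi$, with equality at $x_0$. For small $\epsilon$, the event $\{\hat v(x_0)\ge c_0-(\underline e(B)+\epsilon)\rho_n(x_0;\phi)\}$ has probability tending to one under $\psi$ and to zero under $\phi$. This contradicts (2). ∎

**Proof of Proposition 1.** Let $\Delta_t$ be the cross-fitted mean error at $X_t$. The squared residual equals

$$R_t-2\sigma(X_t)\varepsilon_t\Delta_t+\Delta_t^2.$$

On the event of Lemma 1, $\sum w_t\Delta_t^2=o_p(h^2)$ uniformly over the tilted estimators used.

Split the cross term into its two halves. For each half, condition on all covariates and on the other half of the sample. The $\Delta_t$ are then fixed. A sub-Gaussian tail bound and a union bound show that the cross term is uniformly $o_p(h)\{\log n/(nh^d)\}^{1/2}=o_p(h^3)$, with $d=p$ for Theorem 2 and Corollary 1.

Every tilted estimator used thus changes by $o_p(h^2)$, uniformly. The upper-bound proofs use only the error bounds for those estimators, such as (13), and so remain valid. ∎

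**Proof of Corollary 1.** Put $s^*=\xi M/(\min_{D_0}f)^{1/2}$. On the unrestricted class, Taylor's theorem and Lemmas 1 and 3 give

$$h^{-2}\|\hat v_G-v\|_{D_0}\le\frac{L\operatorname{tr}G}{2(p+4)}+s^*\tau(G)+o_p(1)$$

uniformly in $v$. The leading expression is half the objective in (9) with $H=2LI$. Its minimum is $C^*$, attained at $G=(2C^*/L)I$.

For the lower bound, choose $x_0$ interior to $D_0$ with $f(x_0)$ close to $\min_{D_0}f$, and choose $c_0<M$ close to $M$. Let $\chi\in C^2(\mathbb R)$ equal $u^2/2$ near zero and be positive elsewhere, with $|\chi''|\le1$ and with $\chi,\chi'$ bounded. Replacing $\chi$ by $\epsilon^2\chi(\cdot/\epsilon)$ makes $\chi$ and $\chi'$ as small as desired. Put

$$\phi=c_0+L\sum_i\chi(x_i-x_{0i}),\qquad\psi=c_0-L\sum_i\chi(x_i-x_{0i}).$$

For large $n$, these functions and their perturbations by $\mathcal L_n$ belong to the additive class. Lemma 4, with $H=2LI$ and $y_1=y_2$, shows that the minimax constant is at least $\frac12s_0^{4/(p+4)}\Phi(2LI)$. Let $s_0\to s^*$. Since the additive class is contained in the unrestricted class, both constants equal $C^*$. ∎

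**Proof of Corollary 2.** We use the standard observation that linear estimators cannot exploit nonconvexity of a parameter set (cf. Donoho et al., 1990).

Choose $k\le p$ structures whose spans together have dimension $\bar d$, and concatenate them into one structure. Apply the proof of Theorem 1(ii) to that structure. If $a$ is small enough, each test function $v_0$ or $v^z$ is the average of $k$ members of $\mathcal V(\mathcal M)$.

Generate all the samples from the same covariates and innovations. By linearity, the error at the average function is the average of the $k$ errors. If its norm is at least $\delta/2$, so is the norm of one of the $k$ errors. A union bound gives the lower bound $1/(2k)\ge1/(2p)$.

For attainment, apply Theorem 1(i) to the model whose only structure consists of one subspace, the sum of all the spans. ∎
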